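# Necessary and sufficient conditions for the strong local optimality of regular bang–singular extremals with degenerate second variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a normal extremal of a single-input minimum time problem, made of finitely many bang and singular arcs. We assume regularity of the arcs, the junctions and the end-points, but we make no assumption on the second variation. We construct a function of finitely many variables, as many as the index plus the nullity of the extended second variation. If this function has a local minimum at the origin, then the extremal is a strong local minimizer. The converse holds when the adjoint covector is unique and the singular control stays away from its bounds. For a nonnegative second variation we compute the cubic term of the function, to which the junctions contribute. An example shows that, at a conjugate point, optimality can depend on the control bounds.

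**Keywords:** minimum time, bang–singular extremal, conjugate point, finite-dimensional reduction, Hamiltonian formalism.

## 1. Introduction

This paper deals with strong local optimality in the case that second order conditions leave undecided. The problem is to minimize $T$ subject to

$$\dot\xi=f_0(\xi)+uf_1(\xi),\qquad |u|\le1,\qquad \xi(0)\in N_0,\quad \xi(T)\in N_f. \tag{1}$$

Here $f_0,f_1$ are $C^\infty$ vector fields on an $n$-dimensional manifold $M$, and $N_0,N_f$ are embedded submanifolds. An admissible reference triplet $(\widehat T,\widehat\xi,\widehat u)$ is given.

Fix a Riemannian distance on $M$. For curves $\xi$ and $\tilde\xi$ with final times $T$ and $\tilde T$, and for $j\in\{2,\infty\}$, put

$$\rho_j(\xi,\tilde\xi)=|T-\tilde T|+\big\|s\mapsto\operatorname{dist}(\xi(sT),\tilde\xi(s\tilde T))\big\|_{L^j(0,1)} .$$

**Definition 1.** The trajectory $\widehat\xi$ is a *strong local minimizer* if $T\ge\widehat T$ for every admissible $\xi$ with $\rho_\infty(\xi,\widehat\xi)$ small enough. It is *strict* if equality holds only for $\xi=\widehat\xi$.

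Poggiolini and Stefani (2008) proved that a regular normal bang–singular extremal with feedback singular control is a strict strong local minimizer if its extended second variation is coercive. Their target is either a point or the integral curve $\Gamma_f$ of $f_1$ through that point. They later treated bang–singular–bang extremals (2011) and bang–bang–singular ones (2018, 2020). Aronna, Bonnans, Dmitruk and Lotito (2012) gave quadratic conditions for a Pontryagin minimum along bang–singular extremals. For conjugate times along singular arcs see Bonnard and Kupka (1993), and for concatenations of regular arcs see Agrachev and Motta (2026).

The sufficient conditions in these works require coercivity, or the absence of conjugate points, while the necessary ones require nonnegativity. They do not decide the case of a nonnegative second variation with a kernel, which occurs at the first conjugate point.

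Here we drop coercivity. For a regular normal extremal with any finite sequence of bang and singular arcs, we reduce strong local optimality to the minimality of a function $\varphi$ of finitely many variables. This function is obtained from a nondegenerate system of shooting equations. The condition on $\varphi$ is sufficient. It is also necessary if the adjoint covector is unique and the singular control stays away from its bounds, so that it then characterizes optimality itself, whatever the order of growth. To our knowledge, no such criterion was available for bang–singular extremals.

Several of the tools are classical.

- Reduction to the kernel of a Hessian goes back to Lyapunov, Schmidt and Morse; see Gromoll and Meyer (1969). It does not apply directly here, since the control constraint is active and the controls of the competitors need not be close to $\widehat u$.
- We use the transformation of Goh (1966), and the switching terms of Milyutin and Osmolovskii (1998) and of Agrachev, Stefani and Zezza (2002).
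- The weak limit argument in Lemma 4.1 is of the kind used by Aronna et al. (2012).
- The nondegeneracy of shooting equations under coercivity was exploited by Poggiolini and Stefani (2013) and by Aronna, Bonnans and Martinon (2013).

Section 2 contains the assumptions and the results. Section 3 introduces the extended second variation, and Section 4 constructs $\varphi$. The proofs are completed in Section 5, and Section 6 gives two examples.

## 2. Statement of the results

### 2.1. Notation

We write $F_0,F_1$ for the Hamiltonians on $T^*M$ associated to $f_0,f_1$, and we set $F_{01}=\{F_0,F_1\}$, $F_{001}=\{F_0,F_{01}\}$, $F_{101}=\{F_1,F_{01}\}$. We put $I=[0,\widehat T]$, $\widehat x_0=\widehat\xi(0)$ and $\widehat x_f=\widehat\xi(\widehat T)$.

We suppose that there are times $0=\widehat\tau_0<\dots<\widehat\tau_K=\widehat T$ such that on each interval $(\widehat\tau_{i-1},\widehat\tau_i)$ either $\widehat u$ is constant and equal to $\pm1$ (a *bang arc*), or $|\widehat u|<1$ (a *singular arc*). Consecutive arcs are neither both singular nor bang with the same control.

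The times $\widehat\tau_1,\dots,\widehat\tau_{K-1}$ are the *junctions*. Those between two bang arcs are the *switching times*, and $\mathcal B$ is the set of their indices. The union of the closed singular arcs is denoted by $S$.

### 2.2. Pontryagin Maximum Principle

**Assumption 1 (normal PMP).** There is an integral curve $\widehat\lambda$ of $\overrightarrow F_0+\widehat u\overrightarrow F_1$ which projects onto $\widehat\xi$, annihilates $T_{\widehat x_0}N_0$ and $T_{\widehat x_f}N_f$ at its end-points, and along which $F_0+\widehat uF_1=F_0+|F_1|=1$ a.e.

Along $\widehat\lambda$ we have $\dot F_1=F_{01}$ and $\dot F_{01}=F_{001}+\widehat uF_{101}$. Moreover $F_1=F_{01}=0$ on $S$.

### 2.3. Regularity conditions

**Assumption 2 (bang arcs).** Outside $S$, the function $F_1\circ\widehat\lambda$ vanishes only at the switching times.

**Assumption 3 (singular arcs).** For $t\in S$ we have $F_{101}(\widehat\lambda(t))>0$. For $t\in I$ we have $f_1(\widehat\xi(t))\ne0$.

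Thus $\widehat u=-F_{001}/F_{101}$ extends smoothly to each closed singular arc. We denote this extension by $\widehat u_S$.

**Assumption 4 (junctions).** For $i\in\mathcal B$ we have $a_i:=F_{01}(\widehat\lambda(\widehat\tau_i))\neq0$. At the other junctions $\widehat u$ is discontinuous.

At a junction between a singular arc and a bang arc with control $\sigma$, the second derivative of $F_1\circ\widehat\lambda$ on the bang side is $(\sigma-\widehat u_S)F_{101}$. It is therefore nonzero and has the sign of $\sigma$.

**Assumption 5 (end-points).** If the first arc is singular, then the initial end is *transversal*: $f_1(\widehat x_0)\notin T_{\widehat x_0}N_0$ and $|\widehat u_S(0)|<1$. If the last arc is singular, then the final end is either *transversal*, in the same sense, or *invariant*, which means that $f_1$ is tangent to $N_f$ near $\widehat x_f$.

These two words are used only for ends that lie on singular arcs. The last assumption is needed only for necessity.

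**Assumption 6.** The covector $\widehat\lambda$ is the only one satisfying Assumption 1, and $|\widehat u_S|<1$ on $S$.

### 2.4. Main result

The extended second variation $J''$ is a quadratic form on a Hilbert space $V$, defined in Section 3. Given a smooth map $\psi\colon I\times M\to\mathbb R^k$, put

$$Z(\xi)=\int_0^{\widehat T}\psi\big(t,\xi(tT/\widehat T)\big)\,dt ,$$

and normalize $\psi$ so that $Z(\widehat\xi)=0$. We call $Z$ *adapted* if its linearization $Z'\colon V\to\mathbb R^k$ is onto and $J''$ is positive definite on $\ker Z'$. By Lemma 3.2, there is always an adapted $Z$ with $k$ equal to the index plus the nullity of $J''$.

**Theorem 1 (Main Theorem).** *Let Assumptions 1–5 hold and let $Z$ be adapted. There are a neighborhood $\mathcal O$ of $0$ in $\mathbb R^k$, a function $\varphi\in C^2(\mathcal O)$ with $\varphi(0)=0$ and $d\varphi(0)=0$, curves $\xi_z$ ($z\in\mathcal O$) with $\xi_0=\widehat\xi$ and $Z(\xi_z)=z$, and constants $\varepsilon,\kappa>0$, with the following properties.*

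**(a)** *Every admissible $\xi$ with $\rho_\infty(\xi,\widehat\xi)<\varepsilon$ satisfies*

$$T\ \ge\ \widehat T+\varphi(z)+\kappa\,\rho_2(\xi,\xi_z)^2,\qquad z=Z(\xi). \tag{2}$$

*Hence, if $0$ is a (strict) local minimum point of $\varphi$, then $\widehat\xi$ is a (strict) strong local minimizer.*

**(b)** *If Assumption 6 also holds, then $\xi_z$ is admissible and its final time is $\widehat T+\varphi(z)$. In this case $\widehat\xi$ is a (strict) strong local minimizer **if and only if** $0$ is a (strict) local minimum point of $\varphi$.*

**(c)** *The curve $\xi_z$ is Lipschitz in $z$ with respect to $\rho_\infty$. It has the same sequence of arcs as $\widehat\xi$, apart from a short bang arc which may be added at each transversal end.*

**(d)** *If there is no transversal end, then $\varphi$ is $C^\infty$. In general, $\mathcal O$ is covered by at most four sets, each defined by at most two weak smooth inequalities, and on each of them $\varphi$ agrees with a smooth function. All these functions are analytic if the data and $\psi$ are.*

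**(e)** *We have $D^2\varphi(0)[z]^2=\min\{J''[e]^2: e\in V,\ Z'e=z\}$.*

The case $k=0$ is that of a coercive second variation. It contains Theorem 1 of Poggiolini and Stefani (2008); see Remark 1. The following consequences concern the remaining cases.

**Corollary 1.** *Let Assumptions 1–6 hold and let $Z$ be adapted.*

1. *If $J''$ takes a negative value, then $\widehat\xi$ is not a strong local minimizer.*
2. *Let $J''\ge0$ and let $k$ be its nullity. Then $\varphi(z)=C(z)+O(|z|^4)$, where $C$ is the positively homogeneous function of degree three given by (13). For strong local optimality it is necessary that $C\geq0$, and it is sufficient that $C(z)>0$ for all $z\ne0$. If there is no transversal end, then $C\equiv0$ is necessary.*
3. *Let $N\ge2$. An estimate $T-\widehat T\ge c\,\rho_2(\xi,\widehat\xi)^N$ with $c>0$ holds for the admissible $\xi$ that are $\rho_\infty$-close to $\widehat\xi$ if and only if $\varphi(z)\ge c'|z|^N$ near $0$ for some $c'>0$. If the data are analytic, every strict strong local minimizer satisfies such an estimate for some $N$.*
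4. *Let the data and $\psi$ be analytic and let $k=1$. Then $\widehat\xi$ is a strong local minimizer if and only if, on each side of $0$, either $\varphi$ vanishes identically or the first nonzero term of its expansion in powers of $|z|$ is positive.*

Following Poggiolini and Stefani (2011, 2013), we call $\widehat\xi$ a *state-local minimizer* if it is optimal among the admissible trajectories whose range lies in some neighborhood of its own range.

**Corollary 2.** *Suppose that $N_0$ and $N_f$ are closed, and that $\widehat\xi$ is injective and meets $N_0$ only at $t=0$ and $N_f$ only at $t=\widehat T$. Then Theorem 1 (a) and (b) also hold for state-local minimizers.*

## 3. The extended second variation

From now on Assumptions 1–5 are in force.

### 3.1. Coordinates

Put $\theta=T/\widehat T$ and replace $\xi$ by the curve $t\in I\mapsto(\xi(\theta t),\theta)$. This curve is a trajectory of the system on $M\times\mathbb R$ with vector fields $\theta f_0$ and $\theta f_1$, and its cost is $c=\widehat T\theta$.

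Let $m=n+1$. We choose charts $\Phi_t$ around $(\widehat\xi(t),1)$, smooth in $t$, in which $\theta f_1$ is the first coordinate vector $\mathbf e_1$ of $\mathbb R^m$. To obtain them, complete $f_1$ to a continuous frame along the reference curve. Approximate the curve and the frame uniformly by a smooth curve $\gamma$ and smooth vectors $Y_2,\dots,Y_m$ along it, and set

$$\Phi_t^{-1}(x)=\exp(x_1\theta f_1)\circ\operatorname{Exp}_{\gamma(t)}\Big(\sum_{i\geq 2}x_iY_i(t)\Big).$$

These maps are diffeomorphisms on a cube whose size does not depend on the approximation. Hence they cover the reference curve when the approximation is good enough. For analytic data all these choices can be made analytic, since $M$ embeds analytically in a Euclidean space (Grauert, 1958).

Writing $\partial x=(x(0),x(\widehat T))$, the problem becomes that of minimizing $c(\partial x)$ subject to

$$\dot x=f(t,x)+u\,\mathbf e_1,\qquad |u|\le1,\qquad b(\partial x)=0, \tag{3}$$

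where $b$ is a submersion into $\mathbb R^r$. At an invariant end, $c$ does not depend on $x_1(\widehat T)$, and we choose $b$ with the same property. Near the reference trajectory $\widehat x$, the distances $\rho_\infty$ and $\rho_2$ are equivalent to the $L^\infty$ and $L^2$ distances in these coordinates.

Let $\widehat p(t)$ be the coordinate expression of the covector $(\widehat\lambda(t),-t)$. Put $A(t)=f_x(t,\widehat x(t))$ and $\widehat H(t,x)=\langle\widehat p(t),f(t,x)\rangle$. Assumption 1 says that, for some $\widehat\nu\in\mathbb R^r$,

$$\dot{\widehat p}=-A^{\top}\widehat p,\qquad \widehat u\,\widehat p_1=|\widehat p_1|,\qquad (\widehat p(0),-\widehat p(\widehat T))=\ell',\qquad \ell:=c+\langle\widehat\nu,b\rangle . \tag{4}$$

Here and below, derivatives of $\ell$, $b$, $f$, $\psi$ and $\widehat H$ written without argument are taken along $\widehat x$.

Conversely, every solution of (4) comes from a covector satisfying Assumption 1. Indeed, the Hamiltonian $F_0+\widehat uF_1$ is constant along it, and the $\theta$-component of (4) forces the constant to be $1$. Finally,

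$$\widehat p_1=F_1\circ\widehat\lambda,\qquad -\partial_1^2\widehat H=F_{101}\circ\widehat\lambda .$$

### 3.2. Definition

To a triple $e=(v_0,y,h)\in\mathbb R^m\times L^2(I)\times\mathbb R$ we associate

$$v=\zeta+y\,\mathbf e_1,\qquad \dot\zeta=Av,\quad\zeta(0)=v_0,\qquad v_f=\zeta(\widehat T)+h\,\mathbf e_1,\qquad\partial e=(v_0,v_f).$$

The function $y$ plays the role of the primitive of the control variation. Let $W$ be the closed subspace of the triples such that:

- $y$ is constant on each bang arc;
- $y=0$ on the first arc, if that arc is bang;
- $y=h$ on the last arc, if that arc is bang;
- $h=0$ if the final end is invariant.

Let $\Delta_iy$ be the jump of $y$ at $\widehat\tau_i$. We define $V=\{e\in W:b'\partial e=0\}$, $Z'e=\int_I\psi_xv\,dt$, and

$$J''[e]^2=\ell''[\partial e]^2-\int_I\widehat H_{xx}[v]^2\,dt+\frac12\sum_{i\in\mathcal B}|a_i|(\Delta_iy)^2. \tag{5}$$

Formula (5) makes sense on all of $W$. The index and the nullity refer to its restriction to $V$.

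Suppose that $\dot q=-A^\top q-g$ with $g\in L^2$. Then $\frac d{dt}\langle q,\zeta\rangle=-\langle g,v\rangle-y\dot q_1$, so for $e\in W$

$$\langle q(\widehat T),v_f\rangle-\langle q(0),v_0\rangle=-\int_I\langle g,v\rangle\,dt+h\,q_1(\widehat T)-\int_Iy\dot q_1\,dt. \tag{6}$$

If $q_1=0$ on $S$, the last two terms add up to $\sum_{i\in\mathcal B}q_1(\widehat\tau_i)\Delta_iy$. Taking $q=\widehat p$ gives $\ell'\partial e=0$. Hence $c'\partial e=0$ on $V$, that is, the $\theta$-component of $v$ vanishes on $V$.

**Remark 1.** In the setting of Poggiolini and Stefani (2008), $N_0$ is a point and $N_f$ is a point or a piece of $\Gamma_f$. Both targets give the same functions $v$ and the same form (5). This form and their $J''_E$ both extend by continuity, in Goh's variables, the Hessian of the end-point map on the singular arc. They therefore agree up to a factor $2$. By their Lemma 4.1, coercivity implies that $f_1\ne0$ along the singular arc. So their hypotheses imply Assumptions 1–5 for the target $\Gamma_f$, and allow $k=0$.

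### 3.3. Controllability and adapted maps

Let $E=\{b'\partial e:e\in W\}\subset\mathbb R^r$.

**Lemma 3.1.** *If $\widehat\lambda$ is unique, then $E=\mathbb R^r$.*

*Proof.* Let $\nu\perp E$ and write $b'^{\top}\nu=(n_0,n_f)$. Let $q$ solve $\dot q=-A^\top q$ with $q(\widehat T)=-n_f$. By (6),

$$\langle n_0-q(0),v_0\rangle-h\,q_1(\widehat T)+\int_Iy\dot q_1\,dt=0\qquad\text{for all }e\in W .$$

Hence $q(0)=n_0$. Now let $t$ be a point of $S$ or a switching time, and take $v_0=0$, $y=\mathbf 1_{(t,\widehat T)}$, $h=1$. At an invariant end take $h=0$ instead; in that case $q_1(\widehat T)=0$. We obtain $q_1(t)=0$.

Since $\dot q_1$ is Lipschitz, $q_1$ vanishes at least to second order at the junctions with singular arcs. Assumptions 2–4 then give $|q_1|\le\mathrm{const}\,|\widehat p_1|$ on $I$. Thus $(\widehat p+sq,\widehat\nu+s\nu)$ satisfies (4) for small $s$. By uniqueness $q=0$, and so $\nu=0$. ∎

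**Lemma 3.2.** *The index and the nullity of $J''$ are finite, and there is an adapted $Z$ with $k$ equal to their sum. For analytic data, $\psi$ can be chosen analytic.*

*Proof.* The form $J''$ is the sum of $\int_SF_{101}y^2\,dt$ and of a weakly continuous form. Outside $S$, the function $y$ is described by finitely many constants. So $J''$ is represented on $V$ by a coercive operator plus a compact one.

The spectral subspace $V_-$ of this operator for $(-\infty,0]$ has finite dimension $k$, equal to the index plus the nullity, and $J''$ is coercive on $V_-^\perp$. Consequently, any linear map $V\to V_-\simeq\mathbb R^k$ close enough to the orthogonal projection is onto, and $J''$ is coercive on its kernel.

Next, the map $e\mapsto v$ is injective on $V$. Indeed, if $v=0$, then $\zeta\equiv v_0=-y\,\mathbf e_1$. This forces $y=0$, either because the first arc is bang or by Assumption 5. Then $\partial e=(0,h\,\mathbf e_1)$, and $h=0$ by the definition of $W$ or by Assumption 5.

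It follows that the functionals $e\mapsto\int_I\langle g,v\rangle dt$, with $g\in L^2$, are dense in $V^*$. The $\theta$-component of $g$ plays no role. Let $\iota$ be an embedding of $M$ in a Euclidean space, analytic in the analytic case. The maps $\psi(t,\xi)=Q(t)\iota(\xi)+\mathrm{const}$, with $Q$ a polynomial matrix, then give a dense set of linear maps $Z'$. ∎

## 4. Hamiltonian approach to the reduction

Fix an adapted $Z$. Let $P$ be the orthogonal projection onto $E$, and put

$$\beta=Pb,\qquad \ell^\nu=\ell+\langle\nu,\beta\rangle\quad(\nu\in E).$$

Every admissible trajectory satisfies $\beta(\partial x)=0$ and $\ell(\partial x)=T$. Under Assumption 6 we have $\beta=b$.

### 4.1. Constrained extremals

For $\mu\in\mathbb R^k$ put $H=\langle p,f(t,x)\rangle+\langle\mu,\psi(t,x)\rangle$. A *constrained extremal* is a quintuple $(p,x^*,u^*,\nu,\mu)$, with $u^*\in L^\infty$ and $\nu\in E$, such that

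$$\begin{gathered}\dot x^*=f(t,x^*)+u^*\mathbf e_1,\qquad \dot p=-H_x(t,p,x^*),\qquad u^*=\operatorname{sgn}p_1\ \text{ where }p_1\neq0,\\ \beta(\partial x^*)=0,\qquad(p(0),-p(\widehat T))=d\ell^\nu(\partial x^*).\end{gathered}$$

We do not require $|u^*|\le1$ where $p_1=0$. The reference extremal corresponds to $\nu=0$, $\mu=0$.

Let $(x,u)$ solve the differential equation in (3), with $\beta(\partial x)=0$, and put $w=x-x^*$. Define the Taylor remainders

$$\begin{aligned}\mathcal R_H&=H(t,p,x)-H(t,p,x^*)-H_x(t,p,x^*)w,\\ \mathcal R_\ell&=\ell^\nu(\partial x)-\ell^\nu(\partial x^*)-d\ell^\nu(\partial x^*)\partial w .\end{aligned}$$

Integrating $\frac d{dt}\langle p,w\rangle$ over $I$ gives the exact identity

$$\ell(\partial x)-\ell(\partial x^*)-\langle\mu,Z(x)-Z(x^*)\rangle=\int_Ip_1(u^*-u)\,dt-\int_I\mathcal R_H\,dt+\mathcal R_\ell. \tag{7}$$

If $|u|\le1$, then $p_1(u^*-u)=|p_1||u-u^*|$.

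The next lemma compares costs in a neighborhood that does not depend on the constrained extremal.

**Lemma 4.1.** *There are $\varepsilon_0,\kappa>0$ with the following property. Take a constrained extremal with*

$$\|p-\widehat p\|_\infty+\|x^*-\widehat x\|_\infty+|\nu|+|\mu|<\varepsilon_0 .$$

*Let $(x,u)$ solve the differential equation in (3), with $|u|\le1$, $\beta(\partial x)=0$, $\|x-\widehat x\|_\infty<\varepsilon_0$ and $Z(x)=Z(x^*)$. Then*

$$\ell(\partial x)-\ell(\partial x^*)\ge\kappa\|x-x^*\|_{L^2}^2 .$$

*Proof.* Suppose that the statement fails for $\varepsilon_0=\kappa=1/j$, for every $j$. We attach the index $j$ to the corresponding objects. Note that $w_j\neq0$.

*Step 1: normalization.* Let $Y_j(t)=\int_0^t(u_j-u_j^*)$. Let $\gamma_j$ be the norm of the triple $(w_j(0),Y_j,Y_j(\widehat T))$, where the last entry is replaced by $0$ at an invariant end. We have

$$\tfrac d{dt}(w_j-Y_j\mathbf e_1)=A_jw_j,\qquad A_j\to A\ \text{ uniformly}.$$

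By Gronwall's inequality, $\|w_j-Y_j\mathbf e_1\|_\infty$ and $\|w_j\|_{L^2}$ are $O(\gamma_j)$. In particular $\gamma_j>0$. Also $\gamma_j\to0$, because $w_j\to0$ uniformly.

Divide the triple by $\gamma_j$ to obtain a unit vector $e_j=(v_{0j},y_j,h_j)$, and put $v_j=w_j/\gamma_j$. Along a subsequence, $e_j$ converges weakly to some $e=(v_0,y,h)$. The functions $v_j-y_j\mathbf e_1$ are bounded in $H^1$, so they converge uniformly to the function $\zeta$ associated to $e$. Moreover $\partial v_j\to\partial e$, if we disregard the component $x_1(\widehat T)$ at an invariant end. Identity (7) now gives

$$m_j-\frac12\int_I\widehat H_{xx}[v_j]^2dt+\frac12\ell''[\partial e]^2\le o(1),\qquad m_j:=\gamma_j^{-2}\int_I|p_{j,1}||u_j-u_j^*|\,dt. \tag{8}$$

In particular, $m_j$ is bounded.

*Step 2: the bang arcs.* By the adjoint equation, $p_{j,1}\to\widehat p_1$ in $C^1$. On a compact interval where $\widehat p_1\neq0$, the total variation of $y_j$ is therefore $O(\gamma_j)$. Hence $y$ is constant on each bang arc, and $y_j\to y$ locally uniformly on $\{\widehat p_1\ne0\}$. Since $y_j(0)=0$, and $h_j=y_j(\widehat T)$ when the last arc is bang, we get $e\in W$.

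The constraints give $Pb'\partial e=0$ and $Z'e=0$ in the limit. Since $b'\partial e\in E$, it follows that $e\in V\cap\ker Z'$.

For $i\in\mathcal B$, let $U$ be a small interval centered at $\widehat\tau_i$. For large $j$, the function $p_{j,1}$ has exactly one zero in $U$. Let $\alpha_j^\pm$ be the integrals of $|u_j-u_j^*|/\gamma_j$ over the two parts of $U$ on either side of this zero. Since $|u_j-u_j^*|\le2$ on $U$, the contribution of $U$ to $m_j$ is at least

$$\tfrac14\min_U|\dot p_{j,1}|\,\big((\alpha_j^+)^2+(\alpha_j^-)^2\big).$$

Thus the variation of $y_j$ on $U$ is bounded, and $y_j\to y$ in $L^2(U)$ by dominated convergence. On the two parts of $U$ the difference $u_j-u_j^*$ has opposite signs. So the increment of $y_j$ across $U$ has modulus $|\alpha_j^+-\alpha_j^-|$. Letting $j\to\infty$ and then shrinking $U$, we obtain

$$\liminf m_j\ge\frac14\sum_{i\in\mathcal B}|a_i|(\Delta_iy)^2. \tag{9}$$

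We have also shown that $y_j\to y$ in $L^2$ outside any neighborhood of $S$.

*Step 3: the singular arcs.* The difference $v_j-v$ equals $(y_j-y)\mathbf e_1$ up to a uniformly small term, and $y_j\rightharpoonup y$. Hence

$$-\int_I\widehat H_{xx}[v_j]^2dt=-\int_I\widehat H_{xx}[v]^2dt+\int_IF_{101}(\widehat\lambda)(y_j-y)^2dt+o(1).$$

On a neighborhood of $S$ we have $F_{101}\circ\widehat\lambda\ge c_0>0$. So (8), (9) and Step 2 yield

$$J''[e]^2+c_0\limsup\|y_j-y\|_{L^2}^2\le0 .$$

Since $Z$ is adapted, $e=0$ and $y_j\to0$ strongly. This contradicts $\|e_j\|=1$. ∎

### 4.2. The family of extremals

**Lemma 4.2.** *For $z$ near $0$ there is a constrained extremal $(p_z,x_z,u_z,\nu(z),\mu(z))$ with $Z(x_z)=z$, which is the reference one for $z=0$. It has the arcs described in Theorem 1 (c). Its initial point, junctions and multipliers are $C^{1,1}$ functions of $z$, with the piecewise regularity described in Theorem 1 (d).*

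*Proof. Step 1: the unknowns.* Let $X_u=(-H_x,\ f+u\,\mathbf e_1)$, a vector field in the variables $(p,x)$. Along $X_u$ we have

$$\dot p_1=G:=-\partial_1H,\qquad \dot G=G_0+uR,\qquad R:=-\partial_1^2H,$$

where $G_0$ does not depend on $u$. Near the reference singular arcs, and for small $\mu$, we have $R>0$. There we put $u_S=-G_0/R$ and $X_S=X_{u_S}$. Along $X_S$ we have $\ddot p_1=0$.

The unknowns are $(p(0),x(0))$, $\nu\in E$, $\mu\in\mathbb R^k$, the junctions $\tau_1,\dots,\tau_{K-1}$, and one real number $\eta$ for each transversal end. They determine a curve $(p,x)$ as follows. On each interval $(\tau_{i-1},\tau_i)$ we follow $X_{1}$, $X_{-1}$ or $X_S$, according to the type of the corresponding reference arc. At a transversal end we replace $X_S$ by $X_\sigma$, with $\sigma=\operatorname{sgn}\eta$, on an interval of length

$$\frac{\eta}{\sigma-u_S}\ge0$$

adjacent to that end. Here $u_S$ is evaluated at the initial point or, for the final end, at the point that $X_S$ would reach at time $\widehat T$.

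If the signs $\sigma$ are frozen and negative lengths are allowed, with the data extended slightly beyond $I$, then everything depends smoothly on the unknowns. Now $X_\sigma-X_S=(\sigma-u_S)(0,\mathbf e_1)$. So, for either sign, the replacement has the effect of translating $x$ by $\eta\,\mathbf e_1$ at that end, up to $O(\eta^2)$. The two smooth branches thus agree to first order on $\{\eta=0\}$, and the construction with $\sigma=\operatorname{sgn}\eta$ is of class $C^{1,1}$.

*Step 2: the equations.* We impose

$$\begin{aligned}&\beta(\partial x)=0,\qquad Z(x)=z,\qquad(p(0),-p(\widehat T))=d\ell^\nu(\partial x),\\&p_1(\tau_i)=0\quad\text{for }i\in\mathcal B,\\&p_1=G=0\quad\text{at one fixed interior time of each singular arc}.\end{aligned} \tag{10}$$

The last line makes $p_1$ vanish on the singular arcs. At an invariant end, the first line contains the equation $p_1(\widehat T)=0$. It is then redundant, and we delete it.

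The system is square. Indeed, each singular arc brings two equations, and each of its end-points brings one unknown, except for an invariant end, where one equation was deleted.

*Step 3: the linearization.* Linearize (10) at the reference extremal, and let $(q,v)$ be the variation of $(p,x)$. On each arc,

$$\dot v=Av+\delta u\,\mathbf e_1,\qquad\dot q=-A^\top q-\widehat H_{xx}v-\psi_x^\top\delta\mu,$$

with $\delta u=0$ on the bang arcs. The function $q$ is continuous. The function $v$ jumps by $(\widehat u(\widehat\tau_i-)-\widehat u(\widehat\tau_i+))\,\delta\tau_i\,\mathbf e_1$ at $\widehat\tau_i$, and by $\delta\eta\,\mathbf e_1$ at a transversal end.

Collecting $\delta u$ and these jumps in a primitive $y$, we obtain an element $e\in W$ associated to $v$. The equation $\beta=0$ gives $e\in V$, and the equation $Z=z$ gives $Z'e=\delta z$. The last two lines of (10) give $q_1=0$ on $S$ and

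$$q_1(\widehat\tau_i)=-a_i\,\delta\tau_i=\tfrac12|a_i|\,\Delta_iy\qquad(i\in\mathcal B).$$

Here we used that $a_i$ has the sign of $\widehat u(\widehat\tau_i+)$. Apply (6) to $q$ and to any $\tilde e\in W$, and use the linearized transversality condition. The result is

$$J''(e,\tilde e)=\langle\delta\mu,Z'\tilde e\rangle-\langle\delta\nu,b'\partial\tilde e\rangle\qquad\text{for all }\tilde e\in W. \tag{11}$$

Suppose that $\delta z=0$. Taking $\tilde e=e$ gives $J''[e]^2=0$, so $e=0$. In particular $v_0=0$ and all the jumps vanish. Since $\widehat u$ is discontinuous at every junction, all the $\delta\tau_i$ and $\delta\eta$ are zero.

Taking $\tilde e\in V$ in (11) gives $\delta\mu=0$, because $Z'$ is onto. Taking $\tilde e\in W$ then gives $\delta\nu=0$, because $\delta\nu\in E$. Finally, the transversality condition gives $q(0)=0$. So the Jacobian of (10) is invertible.

*Step 4: conclusion.* The implicit function theorem provides a locally unique solution of (10), of class $C^{1,1}$ in $z$. It also provides a smooth solution for each of the at most four choices of frozen signs, and this solution is analytic in the analytic case. By uniqueness, the former agrees with the latter on the set where the latter satisfies $\sigma\eta\ge0$ at each transversal end. These sets cover a neighborhood of $0$.

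It remains to check the sign of $p_{z,1}$ on the bang arcs. As $z\to0$ we have $p_{z,1}\to\widehat p_1$ in $C^1$, which settles the matter away from the junctions. Near a switching time, $p_{z,1}$ is strictly monotone and vanishes at $\tau_i$. Where a bang arc with control $\sigma$ meets a singular arc, we have $p_{z,1}=\dot p_{z,1}=0$. On the bang side, within a distance independent of $z$,

$$\sigma\ddot p_{z,1}=R\,(1-\sigma u_S)>0$$

by Assumptions 3–5. This argument also covers the added arcs. ∎

## 5. Proof of the Main Theorem

### 5.1. The reduced function

Let $\xi_z$ be the curve in $M$ corresponding to $x_z$, and define

$$\varphi(z)=\ell(\partial x_z)-\widehat T .$$

Claims (c) and (d) follow from Lemma 4.2.

Apply (7) with $x^*=x_z$ and $x=x_{z'}$. The remainders are $O(|z-z'|^2)$. The function $p_{z,1}(u_z-u_{z'})$ is supported in finitely many intervals of length $O(|z-z'|)$, each adjacent to a zero of $p_{z,1}$. So its integral is also $O(|z-z'|^2)$. Therefore

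$$d\varphi(z)=\mu(z). \tag{12}$$

In particular $\varphi\in C^2$ and $d\varphi(0)=0$.

Let $e_z$ and $\delta\mu$ solve the linearized system with $\delta z=z$. By (11), $e_z$ is $J''$-orthogonal to $V\cap\ker Z'$. It therefore minimizes $J''$ on $\{e\in V:Z'e=z\}$, and the minimum is $\langle\delta\mu,z\rangle=D^2\varphi(0)[z]^2$. This proves (e).

Let $\xi$ be admissible and $\rho_\infty$-close to $\widehat\xi$. Then $z=Z(\xi)$ is small, and Lemma 4.1 applies with $x^*=x_z$. This gives (2), after a change of $\kappa$, and (a) follows.

Under Assumption 6, Lemma 3.1 gives $\beta=b$, and $|u_z|\le1$ for small $z$. So $\xi_z$ is admissible, with final time $\ell(\partial x_z)=\widehat T+\varphi(z)$. Since $\xi_z\to\widehat\xi$ as $z\to0$, and $\xi_z\ne\widehat\xi$ for $z\neq0$, claim (b) follows. ∎

**Remark 2.** Under Assumption 6, let $\xi^*$ be an admissible trajectory with a normal adjoint covector uniformly close to $\widehat\lambda$. It defines a constrained extremal with $\mu=0$ and $\nu$ small. Put $z=Z(\xi^*)$. Applying Lemma 4.1 to $\xi^*$ and $\xi_z$ in both orders shows that $\xi^*=\xi_z$.

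### 5.2. The cubic term

Suppose that $J''\ge0$ and that $k$ is its nullity. The proof of (e) shows that $D^2\varphi(0)$ has the same nullity as $J''$, so it vanishes. Thus $\delta\mu=0$, and $z\mapsto e_z$ parametrizes the kernel of $J''$.

Let $q,v,\delta\nu,\delta\tau_i,\delta\eta$ be the other components of the linearized solution with $\delta z=z$. For $i\in\mathcal B$, let $\delta a_i$ be the first order variation of $\dot p_{z,1}(\tau_i(z))$.

Let $j$ run over the end-points of the singular arcs, an invariant end excluded. At each of them we define the following quantities.

- $R_j$ is the value of $F_{101}\circ\widehat\lambda$.
- $D_j=|\sigma_j-\widehat u_S|$, where $\sigma_j$ is the control of the adjacent bang arc. At a transversal end, $\sigma_j=\operatorname{sgn}\delta\eta$.
- $d_j$ is the first order displacement by which that bang arc is lengthened. It equals $\delta\tau_i$ if the bang arc precedes the singular one, $-\delta\tau_i$ if it follows, and $|\delta\eta|/D_j$ at a transversal end.

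**Lemma 5.1.** *In this situation $\varphi(z)=C(z)+O(|z|^4)$, where*

$$\begin{aligned}C(z)={}&\frac16\ell'''[\partial e_z]^3+\frac12\big\langle\delta\nu,\beta''[\partial e_z]^2\big\rangle-\int_I\Big(\frac16\widehat H_{xxx}[v]^3+\frac12\big\langle q,f_{xx}[v]^2\big\rangle\Big)dt\\&+\frac16\sum_jR_jD_j^2\,d_j^3+\sum_{i\in\mathcal B}\widehat u(\widehat\tau_i+)\Big(\delta a_i\,\delta\tau_i^2-\frac23F_{001}(\widehat\lambda(\widehat\tau_i))\,\delta\tau_i^3\Big).\end{aligned} \tag{13}$$

*Proof.* Write (7) once with $(x^*,x)=(x_z,\widehat x)$ and once with $(x^*,x)=(\widehat x,x_z)$, and subtract the second identity from the first. With $w=x_z-\widehat x$, Taylor's formula and the estimate $\mu(z)=O(|z|^2)$ give

$$\begin{aligned}\langle\mu(z),z\rangle-2\varphi(z)={}&\int_I(p_{z,1}+\widehat p_1)(u_z-\widehat u)\,dt+\frac16\ell'''[\partial w]^3+\frac12\big\langle\nu(z),\beta''[\partial w]^2\big\rangle\\&-\int_I\Big(\frac16\widehat H_{xxx}[w]^3+\frac12\big\langle p_z-\widehat p,f_{xx}[w]^2\big\rangle\Big)dt+O(|z|^4).\end{aligned}$$

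We have $(p_z-\widehat p,w)=(q,v)+O(|z|^2)$, except on intervals of length $O(|z|)$, where both sides are $O(|z|)$. So the terms after the first integral give the first line of (13), up to $O(|z|^4)$.

The first integrand is supported in the intervals between corresponding junctions and in the added arcs.

At an end-point of a singular arc, one of $p_{z,1}$ and $\widehat p_1$ vanishes on this interval. The other is $\frac12R_j(\sigma_j-\widehat u_S)s^2+O(|z|^3)$, where $s$ is the distance from its own junction. Moreover $u_z-\widehat u=\pm(\sigma_j-\widehat u_S)+O(|z|)$, with the plus sign when the bang arc is lengthened. The contribution is $\frac16R_jD_j^2d_j^3+O(|z|^4)$.

At a switching time, the contribution is

$$-2\,\widehat u(\widehat\tau_i+)\int_{\widehat\tau_i}^{\tau_i}(p_{z,1}+\widehat p_1)\,dt .$$

Expand each of the two functions to second order at its own zero. Their first derivatives there are $a_i+\delta a_i+O(|z|^2)$ and $a_i$. Their second derivatives add up to $2F_{001}+O(|z|)$, because the two controls are opposite on this interval. The integral is therefore $-\frac12\delta a_i\,\delta\tau_i^2+\frac13F_{001}\,\delta\tau_i^3+O(|z|^4)$.

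By (12), we have proved that $\langle d\varphi(z),z\rangle-2\varphi(z)=C(z)+O(|z|^4)$. For $|z|=1$ and $s>0$ this reads

$$\frac d{ds}\big(s^{-2}\varphi(sz)\big)=C(z)+O(s).$$

Since $s^{-2}\varphi(sz)\to0$ as $s\to0$, the claim follows by integration. ∎

### 5.3. Proof of the corollaries

*Proof of Corollary 1.* If $J''[e]^2<0$, then $D^2\varphi(0)$ is negative at $Z'e$ by Theorem 1 (e). This gives claim 1.

Claim 2 follows from Theorem 1 (b) and Lemma 5.1. If there is no transversal end, $C$ is a homogeneous cubic polynomial, so $C\ge0$ forces $C\equiv0$.

For claim 3, note that $|z|$ and $\rho_2(\xi_z,\widehat\xi)$ are comparable, because $\xi_z$ is Lipschitz in $z$ and $Z(\xi_z)=z$. The equivalence then follows from (2), from Theorem 1 (b) and from the triangle inequality.

For analytic data choose $\psi$ analytic, so that $\varphi$ is subanalytic by Theorem 1 (d). We use Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4): if $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_1|\ge c|g_2|^N$ for some $c,N>0$. When $0$ is a strict local minimum point, this applies to $g_1=\varphi$ and $g_2=|z|$ on a small closed ball.

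For claim 4, the analytic functions in the inequalities of Theorem 1 (d) have constant sign on each side of $0$, near $0$. So on each side $\varphi$ agrees with a single analytic function, and Theorem 1 (b) applies. ∎

*Proof of Corollary 2.* A state-local minimizer is clearly a strong one. For the converse, let $\xi_j$ be admissible trajectories with $T_j\le\widehat T$, whose ranges lie in shrinking neighborhoods of the range of $\widehat\xi$. It suffices to prove that $\rho_\infty(\xi_j,\widehat\xi)\to0$.

By Ascoli's theorem, any subsequence has a further subsequence converging to a curve $\widehat\xi\circ s$. Here $s\colon[0,T]\to I$ is continuous, $s(0)=0$ and $s(T)=\widehat T\ge T$.

Fix $t_0$, and work in a chart around $\widehat\xi(s(t_0))$ with the constant covector $\widehat\lambda(s(t_0))$. Near that point, its value on the velocity of $\widehat\xi$ is $1+o(1)$, and its value on any admissible velocity is at most $1+o(1)$. So the upper right Dini derivative of $s$ at $t_0$ is at most $1$. Hence $s(t)-t$ is nonincreasing, which forces $s(t)\equiv t$ and $T=\widehat T$. ∎

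## 6. Examples

### 6.1. The Dodgem car on the sphere

Let $X$ be the longitude, $Y$ the latitude and $\alpha$ the heading of a car on the unit sphere. For a parameter $a\in(-1,1)$, consider

$$\dot\alpha=u-a-\tan Y\cos\alpha,\qquad\dot X=\frac{\cos\alpha}{\cos Y},\qquad\dot Y=\sin\alpha,\qquad|u|\le1 .$$

The geodesic curvature of the path is $u-a$, so $a$ measures the asymmetry of the steering bounds. For the symmetric problem see Monroy-Pérez (1998) and Darbha et al. (2023).

The reference trajectory starts from a fixed point and has $u=1$ on $[0,1]$. It reaches $\alpha=X=Y=0$ at time $1$, and then follows half of the equator, with $u=a$ on $[1,1+\pi]$. The target is either $\widehat x_f$ or $\Gamma_f$; the latter means that the final heading is free.

On the singular arc, $\widehat\lambda=dX$ and $F_{101}=1$. The fields $f_0,f_1,[f_0,f_1]$ are linearly independent, so $\widehat\lambda$ is unique. On an arc of constant curvature $\varkappa$, a direct computation gives $\ddot F_1=\varkappa-\omega^2F_1$, with $\omega^2=1+\varkappa^2$. On the bang arc $\varkappa=1-a$, so

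$$F_1=\varkappa\,\omega^{-2}\big(1-\cos\omega(t-1)\big)>0\qquad\text{for }t\in[0,1). \tag{14}$$

Thus Assumptions 1–6 hold for both targets.

We use the coordinates $x=(\alpha/\theta,X,Y,\theta)$. On $V$ the variation of $\theta$ vanishes, so we may compute with $\theta=1$. The boundary terms in (5) and (13) are then zero, and $v=0$ on the bang arc. On the singular arc $\widehat H=\cos\alpha/\cos Y$ and $v_\alpha=\dot v_Y$. With $s=t-1$,

$$J''=\int_0^\pi(\dot v_Y^2-v_Y^2)\,ds,\qquad v_Y(0)=v_Y(\pi)=0 .$$

This form is nonnegative, and it is the same for every $a$ and for both targets. Its kernel consists of the functions $v_Y=z\sin s$. We take $k=1$ and scale $Z$ so that $Z'$ is equal to $z$ on this element.

The integral in (13) vanishes. Indeed, $\widehat H_{xxx}[v]^3=0$ by parity, and $\langle q,f_{xx}[v]^2\rangle=q_X(v_Y^2-v_\alpha^2)$, where $q_X$ is constant. The component $v_\alpha$ jumps by $z$ at the junction. For the target $\widehat x_f$, it also jumps by $z$ at the final end. Therefore

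$$C(z)=\frac{z^3}{6(1-a)}\quad\text{for }\Gamma_f,\qquad\qquad C(z)=\begin{cases}\dfrac{z^3}{3(1-a)}&z\ge0\\[2mm]\dfrac{-a\,|z|^3}{3(1-a^2)}&z<0\end{cases}\quad\text{for }\widehat x_f .$$

For the target $\Gamma_f$, the reference trajectory is never a strong local minimizer. For the target $\widehat x_f$ there are three cases.

- If $a<0$, it is a strict strong local minimizer, with growth of order exactly three.
- If $a>0$, it is not a strong local minimizer.
- If $a=0$, it is a non-strict strong local minimizer.

Only the last case still needs a proof. For $a=0$, the flow of $f_0$ for time $\pi$ is the antipodal map, which interchanges left and right turns. So, for small $s\geq0$, the trajectory with $u=1$ for time $1-s$, then $u=0$ for time $\pi$, and then $u=-1$ for time $s$, reaches $\widehat x_f$ at time $\widehat T$.

The computation leading to (14) shows that these trajectories are normal extremals, with covectors close to $\widehat\lambda$. By Remark 2 they are of the form $\xi_{z(s)}$, with $\varphi(z(s))=0$. The function $z(s)$ is continuous and vanishes only at $s=0$. Since $\varphi>0$ for small $z>0$, the values $z(s)$ fill an interval to the left of $0$. Hence $\varphi\ge0$ near $0$, and Theorem 1 (b) applies.

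This example shows that the passage from the target $\widehat x_f$ to the target $\Gamma_f$, which is valid under coercivity, can fail at a conjugate point.

### 6.2. Every reduced function occurs

Let $\varphi_0$ be a smooth function on $\mathbb R^k$ whose 2-jet at $0$ vanishes. Let $g=(g_1,\dots,g_k)$ consist of smooth functions, supported in $(1,2)$ and orthonormal in $L^2$. Consider the system

$$\dot y=u,\qquad\dot s=1,\qquad\dot w=y\,g(s),\qquad\dot\chi=1-\tfrac12y^2,$$

with initial point $(-1,0,0,0)$ and target $\chi=\frac{17}6+\varphi_0(w)-\frac12|w|^2$. The reference control is $1$ on $[0,1]$ and $0$ on $[1,3]$.

Here $F_1=\frac12(1-t)^2$ on the bang arc and $F_{101}=1$. The target is an invariant hypersurface, so Assumptions 1–6 hold. The second variation is $\int_1^3y^2-|\int_1^3 yg|^2$.

Near the reference trajectory $w(T)$ equals a weighted average of $w(tT/\widehat T)$ over $t\in(\frac52,3)$, so $Z=w(T)$ is of the required form, and it is adapted. Every admissible trajectory with $T>2$ satisfies

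$$T=\tfrac{17}6+\varphi_0(Z)-\tfrac12|Z|^2+\tfrac12\int_0^Ty^2\,dt\ \ge\ 3+\varphi_0(Z).$$

The inequality follows from $\int_0^1y^2\ge\frac13$ and from Bessel's inequality. Equality holds when $u=1$ on $[0,1]$ and $y=\langle Z,g\rangle$ afterwards, which is admissible for small $Z$. Hence $\varphi=\varphi_0$.

So the condition on $\varphi$ in Theorem 1 cannot be simplified in general. In particular, the choices $\varphi_0=\pm e^{-1/|z|^2}$ show that, for $C^\infty$ data, no condition of finite order characterizes strong local optimality.

## References

AGRACHEV, A.A. and MOTTA, M. (2026) Second order optimality conditions for piecewise regular extremals in Optimal Control. arXiv:2607.10434.

AGRACHEV, A.A., STEFANI, G. and ZEZZA, P. (2002) Strong optimality for a bang–bang trajectory. *SIAM J. Control Optim.* **41**, 991–1014.

ARONNA, M.S., BONNANS, J.F., DMITRUK, A.V. and LOTITO, P.A. (2012) Quadratic order conditions for bang-singular extremals. *Numer. Algebra Control Optim.* **2**, 511–546.

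ARONNA, M.S., BONNANS, J.F. and MARTINON, P. (2013) A shooting algorithm for optimal control problems with singular arcs. *J. Optim. Theory Appl.* **158**, 419–459.

BIERSTONE, E. and MILMAN, P.D. (1988) Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5–42.

BONNARD, B. and KUPKA, I. (1993) Théorie des singularités de l'application entrée/sortie et optimalité des trajectoires singulières dans le problème du temps minimal. *Forum Math.* **5**, 111–159.

DARBHA, S., PAVAN, A., RAJAGOPAL, K.R., RATHINAM, S., CASBEER, D.W. and MANYAM, S.G. (2023) Optimal geodesic curvature constrained Dubins' paths on a sphere. *J. Optim. Theory Appl.*; arXiv:2203.16426.

GOH, B.S. (1966) The second variation for the singular Bolza problem. *SIAM J. Control* **4**, 309–325.

GRAUERT, H. (1958) On Levi's problem and the imbedding of real-analytic manifolds. *Ann. of Math.* **68**, 460–472.

GROMOLL, D. and MEYER, W. (1969) On differentiable functions with isolated critical points. *Topology* **8**, 361–369.

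MILYUTIN, A.A. and OSMOLOVSKII, N.P. (1998) *Calculus of Variations and Optimal Control.* Transl. Math. Monogr. **180**, AMS, Providence.

MONROY-PÉREZ, F. (1998) Non-Euclidean Dubins' problem. *J. Dyn. Control Syst.* **4**, 249–272.

POGGIOLINI, L. and STEFANI, G. (2008) Sufficient optimality conditions for a bang–singular extremal in the minimum time problem. *Control and Cybernetics* **37**, 469–490.

POGGIOLINI, L. and STEFANI, G. (2011) Bang-singular-bang extremals: sufficient optimality conditions. *J. Dyn. Control Syst.* **17**, 469–514.

POGGIOLINI, L. and STEFANI, G. (2013) Structural stability for bang–singular–bang extremals in the minimum time problem. *SIAM J. Control Optim.* **51**; arXiv:1305.2773.

POGGIOLINI, L. and STEFANI, G. (2018) Strong local optimality for a bang-bang-singular extremal: the fixed-free case. *SIAM J. Control Optim.* **56**, 2274–2294.

POGGIOLINI, L. and STEFANI, G. (2020) Strong local optimality for a bang-bang-singular extremal: general constraints. *J. Optim. Theory Appl.* **186**, 24–49.
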